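\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tto}{\rightrightarrows}
\let\epsilon\varepsilon

\title{Nearly Feasible Solutions of Convex Robust Optimization Problems from a Single Ergodic Orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study feasible convex robust optimization problems on a compact subset of $\R^d$ whose constraints are observed along one orbit of a measure preserving transformation. The minimizers of the sampled problems can violate nearly all constraints forever, even when the scenarios are pairwise independent. For each tolerance $\epsilon>0$ we construct a different decision rule. Its cost never exceeds the sampled optimal value, and its violation probability is at most $\epsilon$ whenever the sample gives roughly the right frequency to at most $\kappa_d$ fixed events, which the rule does not know. The constant $\kappa_d$ depends only on $d$, and our bound for it is doubly exponential in a polynomial of $d$.

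As a consequence, the rule is almost surely eventually $\epsilon$-feasible for every ergodic transformation. At fixed dimension and confidence, it attains the optimal order $1/n$ under pairwise independence or a spectral gap. We characterize the systems that admit a guarantee uniform over all convex problems. We also prove that, in dimension four, no sequence of Borel rules drives the violation probability to zero for all ergodic transformations and all convex problems.

\medskip
\noindent\textbf{Keywords:} robust optimization, scenario approach, ergodic theorems, violation probability, pairwise independence.

\noindent\textbf{MSC:} 90C15, 90C25, 37A30, 52A35.
\end{abstract}

\section{Introduction}

A robust decision has to respect a constraint that depends on an uncertain parameter. We consider the model
\begin{equation}\label{R}\tag{$\mathcal R$}
\min_{x\in X}\ g(x)\quad\text{s.t.}\quad x\in M(\xi)\ \text{ for almost every }\xi\in\Xi,
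\end{equation}
where $(\Xi,\mathcal A,\PP)$ is a probability space, $X\subseteq\R^d$ is compact and convex, $g$ is continuous and convex, and $M:\Xi\tto X$ is measurable with closed convex values. Usually only finitely many scenarios $\xi_1,\dots,\xi_n$ are available, and one solves
\begin{equation}\label{En}\tag{$\mathcal E_n$}
\min_{x\in X}\ g(x)\quad\text{s.t.}\quad x\in M(\xi_k),\quad k=1,\dots,n.
\end{equation}
P\'erez-Aros \cite{PA} proposed to take $\xi_k=T^k(\xi)$ for an ergodic measure preserving transformation $T$. He proved, without convexity, that \eqref{En} epi-converges to \eqref{R} almost surely, and he asked how the choice of $T$ affects the rate of convergence of the approximate solutions.

In the scenario approach, the quality of an approximate solution $x$ is measured by its \emph{violation probability}
\[
V(x):=\PP\{\xi: x\notin M(\xi)\}.
\]
Epi-convergence does not control this quantity, because $V$ is only lower semicontinuous. For independent scenarios, Calafiore and Campi \cite{CC} and Campi and Garatti \cite{CG08} showed that the minimizer of \eqref{En}, when unique, has expected violation at most $d/(n+1)$. Later refinements such as \cite{CG11,Cal} also assume independence. The usual ways of admitting dependence are to extract independent or nearly independent observations (see \cite{Yu} for $\beta$-mixing and \cite{ZRH} for finite-range dependence), or to ask for independence of an order that grows with $d$ \cite{Mul}. For general ergodic sampling, the theorem of Adams and Nobel \cite{AN} applies when the events $\{x\notin M\}$ form a Vapnik--Chervonenkis class. It gives no rate, and its hypothesis can fail for convex constraints in the plane.

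These restrictions reflect a real obstruction. In Section \ref{skew} we give a convex problem in $\R^3$, sampled by a uniquely ergodic map with pairwise independent constraints, whose minimizers $x_n$ almost surely satisfy $V(x_n)\ge0.99$ for all large $n$.

The purpose of this work is to show that a good decision can nevertheless be extracted from the same data. Our main result, Theorem \ref{main}, provides for each $\epsilon\in(0,1)$ a rule $\hat x_n$ that knows neither $\PP$ nor $T$ and whose cost is at most the optimal value of \eqref{En}. To each feasible problem there correspond at most $\kappa_d$ events such that $V(\hat x_n)\le\epsilon$ for \emph{every} sample in which these events have roughly the right frequency. This statement is deterministic, so every law of large numbers for a single event becomes a feasibility guarantee. No Slater condition, error bound or regularity in $\xi$ is assumed. We obtain the following picture.
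\begin{enumerate}[label=(\roman*)]
\item For every ergodic $T$, almost surely $V(\hat x_n)\le\epsilon$ for all large $n$ (Corollary \ref{ergodic}).
\item The rate is controlled by correlations of pairs of scenarios. For pairwise independent scenarios, $\PP\{V(\hat x_n)>\epsilon\}\le4\kappa_d^2/(n\epsilon)$ (Corollary \ref{rate}). At fixed confidence this gives a violation of order $1/n$, as for independent samples.
\item A system admits a guarantee uniform over all convex problems if and only if its orbits hit the observable events of any given size uniformly quickly (Theorem \ref{char}).
\item The tolerance in (i) cannot be removed. In $\R^4$, no sequence of Borel rules achieves $V\to0$ for all ergodic transformations and all convex problems (Theorem \ref{nozero}).
\end{enumerate}
To our knowledge, no feasibility guarantee for general convex problems was available under either ergodicity or pairwise independence alone. The constant $\kappa_d$ is very large, so these results describe what the data determine and do not supply a practical algorithm.

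The proof has two parts. The first shows that finitely many events certify that a \emph{fixed} convex set contains no good point. It is related to Tancer's theorem that large projective planes cannot be represented by convex sets \cite{Tan}, and to the container lemma for half-spaces of Braverman, Kol, Moran and Saxena \cite{BKMS}. Statements of this kind do not protect a point chosen after seeing the data. The second part, Theorem \ref{selection}, is the main new ingredient. From a chain of convex sets it selects a point that must lie in an unknown convex set, provided that the chain interlaces an unknown chain along a bounded number of unknown lines. Interlacing has been used for other purposes in the theory of weak $\epsilon$-nets (see, e.g., \cite{BN}). Both parts borrow from the partition of Yao and Yao \cite{YY}.

Section \ref{prelim} fixes the notation and states the results that we quote. Section \ref{mainsec} proves the main theorem. Section \ref{apps} contains the rates and the characterization, Section \ref{examples} the two counterexamples, and Section \ref{concl} some open questions.

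\section{Notation and Preliminary}\label{prelim}

Throughout, $X\subseteq\R^d$ is nonempty, compact and convex, and $g:X\to\R$ is continuous and convex. We call $M:\Xi\tto X$ \emph{admissible} if it is measurable, has closed convex values, and \eqref{R} is feasible. We write $\mathcal A_M$ for the $\sigma$-algebra generated by the events $\{M\cap U\ne\emptyset\}$ with $U$ open. It contains $\{M\cap Q=\emptyset\}$ whenever $Q$ is a countable union of compact sets (see \cite[Chapter 14]{RW}).

For a sample $\xi_1,\dots,\xi_n$ we put
\[
\PP_n(A):=\tfrac1n\,\#\{k\le n:\xi_k\in A\},\qquad V_n(x):=\PP_n\{x\notin M\}.
\]
The optimal values of \eqref{R} and \eqref{En} are $v^*$ and $v_n$. If each $\xi_k$ has law $\PP$, then almost surely \eqref{En} is feasible and $v_n\le v^*$.

By Fatou's lemma, $V$ and $V_n$ are lower semicontinuous. Hence the compact sets $\{x\in X:V(x)\le\epsilon,\ g(x)\le v^*\}$ decrease to the set of minimizers of \eqref{R} as $\epsilon\downarrow0$. By Carath\'eodory's theorem and the convexity of $M(\xi)$,
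\begin{equation}\label{car}
V\le(d+1)\epsilon\ \text{ on }\conv\{V\le\epsilon\},\qquad
V_n\le(d+1)\epsilon\ \text{ on }\conv\{V_n\le\epsilon\}.
\end{equation}

\begin{definition}
A \emph{rule} for $n$ scenarios is a Borel map from $n$-tuples of compact convex subsets of $X$, with the Hausdorff topology, into $X$. It may depend on $X$ and $g$, but not on $M$. We write $\hat x_n$ both for the rule and for its value at $(M(\xi_1),\dots,M(\xi_n))$.
\end{definition}

We shall use three results from discrete geometry.

\begin{proposition}[Yao--Yao \cite{YY}; Lehec \cite{Leh}]\label{yaoyao}
Let $\mu$ be an absolutely continuous probability measure on $\R^d$. There are a point $c$ and $2^d$ closed simplicial cones with apex $c$, each of measure $2^{-d}$, such that every closed half-space containing $c$ contains one of the cones.
\end{proposition}

\begin{proposition}[Haussler--Welzl \cite{HW}]\label{net}
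Consider a probability measure on a finite set, a family of subsets of VC dimension at most $v\ge1$, and $0<r\le1/2$. Some set of $O((v/r)\log(v/r))$ elements meets all members of the family that have measure at least $r$.
\end{proposition}

\begin{proposition}[Meiser \cite{Mei}; see also \cite{KLM}]\label{tree}
Let $\ell_1,\dots,\ell_N$ be affine functions on $\R^k$. There is a decision tree of depth polynomial in $k$ and $\log N$, whose nodes branch on the sign of an affine function of the input, such that each $\ell_i$ has constant sign on the set of inputs reaching any given leaf.
\end{proposition}

The last result only serves to reduce $\kappa_d$. The tree that tests every $\ell_i$ would do, at the price of one more exponential.

\section{Feasibility of the Approach to Robust Optimization Problems}\label{mainsec}

\begin{theorem}\label{main}
For every $d\ge1$ there is a constant $\kappa_d\le2^{2^{\operatorname{poly}(d)}}$ with the following property. Given $X$, $g$ and $\epsilon\in(0,1)$, there are rules $\hat x_n$, $n\ge1$, such that to every probability space and every admissible $M$ there corresponds a family $\mathcal T\subseteq\mathcal A_M$ of at most $\kappa_d$ events for which the following holds. For every $n$ and all $\xi_1,\dots,\xi_n\in\Xi$ such that \eqref{En} is feasible:
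\begin{enumerate}[label=\alph*)]
\item $g(\hat x_n)\le v_n$;
\item $V(\hat x_n)\le\epsilon$, provided that
\begin{equation}\label{freq}
|\PP_n(A)-\PP(A)|\le\tfrac12\max\{\PP(A),\ \epsilon/\kappa_d\}\quad\text{for all }A\in\mathcal T.
\end{equation}
\end{enumerate}
\end{theorem}

The family $\mathcal T$ depends neither on $n$ nor on the sample. This gives at once the feasibility counterpart of the consistency theorem of \cite{PA}.

\begin{corollary}\label{ergodic}
Let $T$ be an ergodic measure preserving transformation, let $\xi_k=T^k(\xi)$, and let $M$ be admissible. For almost every $\xi$ and all sufficiently large $n$,
\[
V(\hat x_n)\le\epsilon\quad\text{and}\quad g(\hat x_n)\le v^*.
\]
\end{corollary}

\begin{proof}
Apply Birkhoff's theorem to the finitely many events of $\mathcal T$.
\end{proof}

The rest of this section proves Theorem \ref{main}.

\subsection{Convex Sets without Good Points}

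\begin{lemma}\label{cover}
There is $N_d=2^{O(d)}$ with the following property. Let $\epsilon>0$ and let $D\subseteq X$ be convex, not necessarily closed, with $V>\epsilon$ on $D$. Then there are events $A_1,\dots,A_{N_d}\in\mathcal A_M$, each of probability at least $2^{-d}\epsilon$, such that for every $x\in D$ some $A_j$ is contained in $\{x\notin M\}$.
\end{lemma}

\begin{proof}
We may assume $D\neq\emptyset$. Call a polyhedron $Q$ \emph{excluded} if it is an intersection of $4^d$ closed half-spaces, with repetitions allowed, and $\PP\{M\cap Q=\emptyset\}\ge2^{-d}\epsilon$.

\emph{Step 1. If $\mu$ is a probability measure on a finite set $F\subseteq D$, then $\mu(Q)\ge2^{-d}$ for some excluded $Q$.}
For a sufficiently small $d$-simplex $S$ containing the origin,
\begin{equation}\label{fat}
\PP\{c\notin M-S\}>\epsilon\quad\text{for all }c\in\conv F-S.
\end{equation}
Otherwise there are simplices $S_l$ shrinking to the origin and points $c_l\to c\in\conv F$ with $\PP\{c_l\notin M-S_l\}\le\epsilon$. If $c\notin M(\xi)$, then $c_l\notin M(\xi)-S_l$ for large $l$. Fatou's lemma then gives $V(c)\le\epsilon$, although $c\in D$.

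Let $Y$ have law $\mu$, and let $U$ be uniform on $S$ and independent of $Y$. Apply Proposition \ref{yaoyao} to the law of $Y-U$. Every closed half-space containing the apex $c$ has positive measure, so $c\in\conv F-S$. Whenever $c\notin M(\xi)-S$, some closed half-space containing $c$ misses $M(\xi)-S$, and hence so does one of the cones. By \eqref{fat}, one cone $K$ misses $M-S$ with probability at least $2^{-d}\epsilon$.

The polyhedron $Q=K+S$ is generated by $d+1$ points and $d$ directions, so it has at most $\binom{2d+1}{d}\le4^d$ facets. Thus it is excluded. Since $Y-U\in K$ implies $Y\in Q$, we have $\mu(Q)\ge2^{-d}$.

\emph{Step 2. Every finite $F\subseteq D$ is covered by $N_d$ excluded polyhedra.}
We combine duality and nets, as Alon and Kleitman \cite{AK} do. The excluded polyhedra have finitely many traces on $F$. By Step 1 and the minimax theorem, there is a probability measure on finitely many excluded polyhedra under which each set $\{Q:x\in Q\}$, $x\in F$, has measure at least $2^{-d}$. Any $m$ of the polyhedra involve at most $4^dm$ hyperplanes, which determine at most $(2\cdot4^dm+1)^d$ sign patterns. The sets $\{Q:x\in Q\}$ therefore have VC dimension $O(d^2)$, and Proposition \ref{net} gives the cover.

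\emph{Step 3. Passage to $D$.}
For each finite $F\subseteq D$ fix a cover $Q_1^F,\dots,Q_{N_d}^F$. Take an ultrafilter $\mathcal U$ on the collection of finite subsets of $D$ that contains $\{F:x\in F\}$ for every $x\in D$, and put
\[
Q_j:=\{x\in\R^d:\{F:x\in Q_j^F\}\in\mathcal U\}.
\]
These limits commute with finite unions, finite intersections and complements, and they preserve convexity. So the sets $Q_j$ cover $D$, and each is a finite intersection of convex sets with convex complement.

By separation, a nonempty proper convex subset of $\R^d$ with convex complement is the union of an open half-space and a subset of the boundary hyperplane that is convex with convex complement in that hyperplane. By induction on the dimension, it is a countable union of polytopes. Hence the convex set $Q_j$ is an increasing union of polytopes $P_1\subseteq P_2\subseteq\cdots$, possibly empty. The finitely many vertices of $P_l$ lie in a common $Q_j^F$, so $\PP\{M\cap P_l=\emptyset\}\ge2^{-d}\epsilon$. Letting $l\to\infty$, we see that the events $A_j:=\{M\cap Q_j=\emptyset\}$ have the required properties.
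\end{proof}

\subsection{Selection from Interlacing Chains}

Let $\pi_k:\R^p\to\R^k$ be the projection onto the first $k$ coordinates, with $\R^0=\{0\}$. For a compact convex set $K\subseteq\R^p$ and $z\in\R^k$, $0\le k<p$, consider the compact, possibly empty, interval
\[
K[z]:=\{y\in\R:(z,y)\in\pi_{k+1}K\}.
\]

\begin{theorem}\label{selection}
For every $p\ge1$ there are integers $\tau\le2^{\operatorname{poly}(p)}$ and $N\le2^{2^{\operatorname{poly}(p)}}$, and a Borel map $\sigma$ that assigns to each chain $R=(R_0\subseteq\dots\subseteq R_\tau)$ of nonempty compact convex subsets of $\R^p$ a point $\sigma(R)\in R_\tau$, such that:
\begin{enumerate}[label=\alph*)]
\item The first coordinate of $\sigma(R)$ is at least $\max\pi_1R_0$.
\item For any compact convex sets $G_1,\dots,G_{\tau+1}\subseteq\R^p$ there is a set $Z\subseteq\R^0\cup\dots\cup\R^{p-1}$ of at most $N$ points such that $\sigma(R)\in G_{\tau+1}$ for every chain $R$ satisfying
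\begin{equation}\label{interlace}
R_0[z]\subseteq G_1[z]\subseteq R_1[z]\subseteq\dots\subseteq G_\tau[z]\subseteq R_\tau[z]\subseteq G_{\tau+1}[z]\quad\text{for all }z\in Z.
\end{equation}
\end{enumerate}
\end{theorem}

The order of the quantifiers matters: $\sigma$ does not know $Z$, and $Z$ does not depend on $R$. We shall place $\sigma(R)$ in the convex hull of points of $R_\tau$ that lie above $Z$, without ever locating these points. The following structure carries the induction on the dimension.

\begin{definition}
A \emph{box} is a product $I\subseteq[0,m]^k$ of closed, possibly degenerate, intervals with integer endpoints. We write $I'\Subset I$ if $I'$ lies in the interior of $I$. For $k=0$ there is a single box $I$, and $I\Subset I$.

A \emph{grid of size $m$} in $\R^k$ assigns a \emph{cell} $B(I)$ to each box, and its \emph{body} is $B([0,m]^k)$. In $\R^0$ the only cell is $\{0\}$. A grid of size $m$ in $\R^{k+1}$ consists of a grid of size $m$ in $\R^k$ and affine functions $a^0,\dots,a^m$ on $\R^k$ with $a^0\le\dots\le a^m$ on its body. Its cells are
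\[
B(I\times[i,j]):=\{(z,y):z\in B(I),\ a^i(z)\le y\le a^j(z)\}.
\]
A finite set $Z\subseteq\R^k$ \emph{supports} a grid in $\R^k$ if
\[
B(I')\subseteq\conv(Z\cap B(I))\quad\text{whenever }I'\Subset I.
\]
\end{definition}

Cells in $\R^k$ are nonempty polytopes with at most $2^k$ vertices, and they increase with the box. A box that is a cube of side $m'$ determines a subgrid of size $m'$. A set that supports a grid also supports its subgrids.

\begin{lemma}\label{flat}
There is an integer $b\le\operatorname{poly}(p)$ with the following property. Let $k<p$, consider a grid of size $2^bm$ in $\R^k$, and let $\psi$ be a maximum of at most $2^{p^2}$ affine functions. Then $\psi$ is affine on the cell of one of the $2^{bk}$ cubes of side $m$ that tile $[0,2^bm]^k$.
\end{lemma}

\begin{proof}
We begin with the halving argument of \cite{YY}. In a grid of size $2q$, any affine function $\ell$ is nonnegative or nonpositive on the cell of one of the $2^k$ cubes of side $q$ that tile $[0,2q]^k$. This is trivial for $k=0$. For the inductive step, write
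\[
\ell(z,y)=\ell(z,a^q(z))+c\,(y-a^q(z)),
\]
where $c$ is a constant. By induction, the first term has a constant weak sign on the cell of a half-size cube in the base. The second term has the same weak sign for one of the index intervals $[0,q]$ and $[q,2q]$.

Now apply Proposition \ref{tree} to the pairwise differences of the affine functions defining $\psi$, and let $b$ bound the depth of the tree. We descend the tree while keeping a cube and a nonempty open convex set $O$. All points of $O$ reach the current node, and the cell of the cube lies in $\overline O$. Initially the cube is $[0,2^bm]^k$ and $O=\R^k$.

Suppose that the node tests $\ell$. If $\ell$ has constant sign on $O$, follow that branch. Otherwise $\ell$ takes both positive and negative values on $O$. Halve the cube so that, say, $\ell\ge0$ on its cell, and replace $O$ by $O\cap\{\ell>0\}$, whose closure is $\overline O\cap\{\ell\ge0\}$.

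At a leaf, one of the affine functions equals $\psi$ on $O$, and hence on $\overline O$. At most $b$ halvings have been made, and we make the remaining ones arbitrarily.
\end{proof}

Next we need a monotone way of interpolating the upper boundary of a convex set. Let $K\subseteq\R^p$ be compact and convex, let $k<p$, and let $P\subseteq\pi_kK$ be a polytope. For $z\in P$ define
\begin{equation}\label{psi}
\psi_{P,K}(z):=\min\Big\{\sum_v\lambda_v\max K[v]\ :\ \lambda_v\ge0,\ \sum_v\lambda_v=1,\ \sum_v\lambda_vv=z\Big\},
\end{equation}
where $v$ runs over the vertices of $P$. The graph of this function is the lower boundary of the convex hull of the points $(v,\max K[v])$. Hence $\psi_{P,K}$ is convex and
\begin{equation}\label{inside}
\psi_{P,K}(z)\in K[z].
\end{equation}
If $P$ is a cell, then $\psi_{P,K}$ is a maximum of at most $2^{k(k+1)}\le2^{p^2}$ affine functions, because each affine piece is determined by at most $k+1$ vertices.

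\begin{lemma}\label{mono}
Let $P'\subseteq P$ be polytopes with $P\subseteq\pi_kK$ and $P'\subseteq\pi_kK'$. If $K[v]\subseteq K'[v]$ for every vertex $v$ of $P'$, then $\psi_{P,K}\le\psi_{P',K'}$ on $P'$.
\end{lemma}

\begin{proof}
Let $z=\sum\lambda_vv$ be a convex combination of the vertices of $P'$. By convexity and \eqref{inside},
\[
\psi_{P,K}(z)\le\sum\lambda_v\psi_{P,K}(v)\le\sum\lambda_v\max K[v]\le\sum\lambda_v\max K'[v].
\]
Now minimize over $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{selection}]
With $b$ from Lemma \ref{flat}, put $m_p=2$ and, for $k=p-1,\dots,0$,
\[
\nu_k=2^{bk}m_{k+1},\qquad m_k=2\nu_k+2^bm_{k+1}.
\]
Let $t_0=0$, $t_{k+1}=t_k+\nu_k$ and $\tau=t_p$. Then $\tau\le2^{\operatorname{poly}(p)}$.

\emph{Step 1. The map $\sigma$.}
Using $R$ alone, we build grids $\Gamma_k$ of size $m_k$ in $\R^k$ whose bodies lie in $\pi_kR_{t_k}$. The grid $\Gamma_0$ is trivial. Given $\Gamma_k$, put
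\[
P_s:=B([s,m_k-s]^k),\qquad \psi_s:=\psi_{P_s,R_{t_k+s}},\qquad s=0,\dots,\nu_k.
\]
The cells $P_s$ decrease and the sets $R_{t_k+s}$ increase. So Lemma \ref{mono} gives $\psi_0\le\dots\le\psi_{\nu_k}$ on $P_{\nu_k}$.

The cell $P_{\nu_k}$ is the body of a subgrid of size $2^bm_{k+1}$. By Lemma \ref{flat}, each $\psi_s$ is affine on the cell of one of $2^{bk}$ cubes of side $m_{k+1}$. There are $2^{bk}m_{k+1}+1$ indices $s$, so one cube serves $m_{k+1}+1$ of them, say $s_0<\dots<s_{m_{k+1}}$. Take the first such cube in lexicographic order, and the smallest such indices. Let $\Gamma_{k+1}$ consist of the subgrid of this cube and affine functions $a^i$ that agree with $\psi_{s_i}$ on its body. By \eqref{inside} and convexity, the body of $\Gamma_{k+1}$ lies in $\pi_{k+1}R_{t_{k+1}}$.

The cell of $\Gamma_p$ with box $\{1\}^p$ is a single point, which we call $\sigma(R)$. Its first coordinate lies in the body of $\Gamma_1$. For $k=0$ we have $\psi_s=\max\pi_1R_s$, and a) follows. The construction uses finitely many evaluations of the Borel function $(K,v)\mapsto\max K[v]$ and finitely many semialgebraic operations, so $\sigma$ is Borel.

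\emph{Step 2. The set $Z$.}
Using $G_1,\dots,G_\tau$ alone, define $Z_0=\{0\}$ and let $Z_{k+1}$ consist of all points
\[
(z,\psi_{F,G_t}(z)),
\]
where $1\le t\le\tau$, $F\subseteq\pi_kG_t$ is a polytope with vertices in $Z_k$, and $z\in Z_k\cap F$. The minimum in \eqref{psi} is attained with weights carried by at most $k+1$ affinely independent vertices. Its value is determined by these vertices together with $z$ and $t$. Hence $|Z_{k+1}|\le\tau|Z_k|^{k+2}$, which gives $|Z_k|\le\tau^{(k+2)!}$. The set $Z:=Z_0\cup\dots\cup Z_{p-1}$ therefore has the stated size.

\emph{Step 3. If $R$ satisfies \eqref{interlace}, then $Z_k$ supports $\Gamma_k$ for $0\le k\le p$.}
This is clear for $k=0$. Assume it for some $k<p$, and keep the notation of Step 1. For $s<\nu_k$, the polytope $F_s:=\conv(Z_k\cap P_s)$ satisfies
\[
P_{s+1}\subseteq F_s\subseteq P_s.
\]
Write $t=t_k+s$. Each vertex $v$ of $F_s$ belongs to $Z_k\cap\pi_kR_t$, so
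\[
\emptyset\ne R_t[v]\subseteq G_{t+1}[v]\subseteq R_{t+1}[v].
\]
In particular $F_s\subseteq\pi_kG_{t+1}$, and $\varphi_s:=\psi_{F_s,G_{t+1}}$ is defined. Three applications of Lemma \ref{mono} give
\[
\psi_s\le\varphi_s\le\psi_{F_s,R_{t+1}}\le\psi_{s+1}\quad\text{on }P_{s+1}.
\]
Therefore, on the body of the subgrid chosen in Step 1,
\begin{equation}\label{between}
a^i\le\varphi_{s_i}\le a^{i+1},\qquad0\le i<m_{k+1}.
\end{equation}

Let $I'\times[i',j']\Subset I\times[i,j]$ be boxes of $\Gamma_{k+1}$, and let $(z,y)$ lie in the inner cell. By the inductive hypothesis, $z=\sum\lambda_vv$ is a convex combination of points $v\in Z_k\cap B(I)$. These points lie in $Z_k\cap P_{\nu_k}$, and hence in every $F_s$. So
\[
v^-:=(v,\varphi_{s_i}(v))\quad\text{and}\quad v^+:=(v,\varphi_{s_{j-1}}(v))
\]
belong to $Z_{k+1}$, and by \eqref{between} they belong to the outer cell. The functions $a^{i+1}$ and $a^{j-1}$ are affine, and $i+1\le i'\le j'\le j-1$. Thus \eqref{between} also yields
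\[
\sum\lambda_v\varphi_{s_i}(v)\le a^{i+1}(z)\le y\le a^{j-1}(z)\le\sum\lambda_v\varphi_{s_{j-1}}(v).
\]
So $(z,y)$ lies on the segment joining $\sum\lambda_vv^-$ and $\sum\lambda_vv^+$. This completes the induction.

\emph{Step 4. Conclusion.}
Since $\{1\}^p\Subset[0,2]^p$, Step 3 gives $\sigma(R)\in\conv(Z_p\cap R_\tau)$. Each point of $Z_p\cap R_\tau$ has the form $(z,y)$ with $z\in Z_{p-1}$ and $y\in R_\tau[z]\subseteq G_{\tau+1}[z]$, so it lies in $G_{\tau+1}$. By convexity, $\sigma(R)\in G_{\tau+1}$.
\end{proof}

\subsection{The Decision Rule}

We apply Theorem \ref{selection} with $p=d+1$, inside the compact convex set
\[
\widetilde X:=\{(y,x)\in\R\times X:\ -\max_Xg\le y\le-g(x)\}.
\]
Given \emph{levels} $0<\eta_0\le\dots\le\eta_\tau$, put
\begin{equation}\label{rule}
R_t:=\conv\{(y,x)\in\widetilde X:V_n(x)\le\eta_t\},\qquad(\hat y_n,\hat x_n):=\sigma(R).
\end{equation}
Thus $R_t$ is obtained by allowing a fraction $\eta_t$ of the scenarios to be discarded, as in \cite{CG11}, and then taking the convex hull. If $R_0$ is empty, the rule returns a fixed point of $X$.

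\begin{proposition}\label{levels}
There is $K_d\le2^{2^{\operatorname{poly}(d)}}$ with the following property. Let $M$ be admissible and let $\epsilon_1,\dots,\epsilon_{\tau+1}>0$. There is a list of at most $K_d$ conditions, whose events $A\in\mathcal A_M$ depend neither on $n$ nor on the sample, each of one of the forms
\begin{align}
\PP_n(A)&\le\eta_t,&&\text{where }\PP(A)\le\epsilon_t\text{ and }1\le t\le\tau,\label{up}\\
\PP_n(A)&>(d+1)\eta_t,&&\text{where }\PP(A)\ge2^{-d}\epsilon_{t+1}\text{ and }0\le t\le\tau.\label{low}
\end{align}
If \eqref{En} is feasible, then the rule \eqref{rule} satisfies $g(\hat x_n)\le v_n$. If moreover all conditions in the list hold, then $V(\hat x_n)\le(d+1)\epsilon_{\tau+1}$.
\end{proposition}

\begin{proof}
If $x_n$ solves \eqref{En}, then $(-v_n,x_n)\in R_0$. So Theorem \ref{selection} a) gives $g(\hat x_n)\le-\hat y_n\le v_n$.

Put $G_t:=\conv\{(y,x)\in\widetilde X:V(x)\le\epsilon_t\}$, and let $Z$ be given by Theorem \ref{selection} b). By \eqref{car}, it is enough to find conditions that imply \eqref{interlace}. Fix $z\in Z\cap\R^k$.

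Consider first the inclusion $G_t[z]\subseteq R_t[z]$, where we may assume $G_t[z]\ne\emptyset$. Each of the two endpoints of $G_t[z]$ comes from a point of $G_t$. That point is a convex combination of at most $d+2$ points $(y,x)\in\widetilde X$ with $V(x)\le\epsilon_t$. Impose \eqref{up} on the corresponding events $\{x\notin M\}$. Then all these points lie in $R_t$, and the inclusion follows by convexity.

Consider next the inclusion $R_t[z]\subseteq G_{t+1}[z]$. The complement of $G_{t+1}[z]$ is a union of at most two intervals. For each such interval $L$, the convex set
\[
\widetilde D:=\{w\in\widetilde X:\pi_{k+1}w\in\{z\}\times L\}
\]
misses $G_{t+1}$. Hence $V>\epsilon_{t+1}$ on its image $D$ under $(y,x)\mapsto x$. Impose \eqref{low} on the $N_d$ events given by Lemma \ref{cover}. Then $V_n>(d+1)\eta_t$ on $D$. By \eqref{car}, $R_t$ misses $\widetilde D$, which proves the inclusion.

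In total we have imposed at most $K_d:=2N(\tau+1)(d+2+N_d)$ conditions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $q=2^{d+3}(d+1)$, and set
\[
\epsilon_t=\frac{\epsilon\,q^{t-\tau-1}}{d+1},\qquad\eta_t=2\epsilon_t,\qquad\kappa_d=\max\{K_d,\ (d+1)q^{\tau+1}\}.
\]
Then $\epsilon/\kappa_d\le\epsilon_0$. Let $\mathcal T$ consist of the events in Proposition \ref{levels}, and assume \eqref{freq}. If $\PP(A)\le\epsilon_t$, then $\PP_n(A)\le\frac32\epsilon_t\le\eta_t$. If $\PP(A)\ge2^{-d}\epsilon_{t+1}=8(d+1)\epsilon_t$, then
\[
\PP_n(A)\ge\tfrac12\PP(A)\ge4(d+1)\epsilon_t>(d+1)\eta_t.
\]
So all conditions in the list hold, and $V(\hat x_n)\le(d+1)\epsilon_{\tau+1}=\epsilon$.
\end{proof}

\section{Applications}\label{apps}

In this section $T$ preserves $\PP$ and $\xi_k=T^k(\xi)$. We first relate $T$ to the rate at which the violation decreases. We then determine which systems have a uniform rate.

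\subsection{Rates from Pair Correlations}

For $k\ge1$ define
\[
\rho_k:=\sup\big\{\PP(T^{-k}A\mid A)-\PP(A):\ A\in\mathcal A_M,\ \PP(A)>0\big\}\ \ge0.
\]
This number depends only on the joint law of two constraints observed $k$ steps apart.

\begin{corollary}\label{rate}
For every admissible $M$, the rule of Theorem \ref{main} satisfies $g(\hat x_n)\le v^*$ almost surely, and
\[
\PP\{V(\hat x_n)>\epsilon\}\le\frac{4\kappa_d^2}{n\epsilon}\Big(1+2\sum_{k=1}^{n-1}\rho_k\Big).
\]
\end{corollary}

\begin{proof}
Put $\lambda=(1+2\sum_{k<n}\rho_k)/n$. For $A\in\mathcal A_M$, the variance of $\PP_n(A)$ is at most $\lambda\PP(A)$. By Chebyshev's inequality, \eqref{freq} fails for $A$ with probability at most
\[
\frac{4\lambda\PP(A)}{\max\{\PP(A),\epsilon/\kappa_d\}^2}\le\frac{4\lambda\kappa_d}{\epsilon}.
\]
Sum over $A\in\mathcal T$.
\end{proof}

For pairwise independent constraints all $\rho_k$ vanish. In that case the proof applies to any pairwise independent sample with marginals $\PP$, stationary or not. Next, suppose that $M$ is a function of the state of a stationary Markov chain whose transition operator has norm $\rho<1$ on the centered functions in $L^2$. Then $\rho_k\le\rho^k$, and neither reversibility nor convergence in total variation is needed.

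Whenever $\sum_k\rho_k<\infty$, a tolerance of order $1/n$ is attained with any prescribed confidence. One may also run the rule at the times $n=2^l$, $l\ge5$, with tolerance $l^22^{-l}$. By the Borel--Cantelli lemma, the resulting decisions almost surely satisfy $V(\hat x_n)=O((\log n)^2/n)$, and all their cluster points solve \eqref{R}.

\subsection{Systems with a Uniform Guarantee}

Fix a $\sigma$-algebra $\mathcal F\subseteq\mathcal A$ of observable events, and define
\[
\delta_n(r):=\sup\big\{\PP\{\xi_1\notin A,\dots,\xi_n\notin A\}:\ A\in\mathcal F,\ \PP(A)\ge r\big\},\qquad0<r\le1.
\]

\begin{theorem}\label{char}
The following statements are equivalent.
\begin{enumerate}[label=\alph*)]
\item $\delta_n(r)\to0$ as $n\to\infty$, for every $r\in(0,1]$.
\item For all $d\ge1$ and $\epsilon,\beta\in(0,1)$ there is $n$ such that, for every $X\subseteq\R^d$ and $g$, some rule satisfies
\[
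\PP\{V(\hat x_n)\le\epsilon\text{ and }g(\hat x_n)\le v^*\}\ge1-\beta
\]
for every admissible $M$ with $\mathcal A_M\subseteq\mathcal F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume a). Let $\beta'=\beta/K_d$ and $\epsilon_{\tau+1}=\epsilon/(d+1)$. For $t=\tau,\dots,0$, choose $l_t\in\N$ with $\delta_{l_t}(2^{-d}\epsilon_{t+1})\le\beta'/2$, and put
\[
\eta_t=\min\Big\{\epsilon_{t+1},\ \frac1{2(d+1)l_t}\Big\},\qquad\epsilon_t=\beta'\eta_t.
\]
The levels $\eta_t$ increase with $t$. Let $n$ be a common multiple of the numbers $l_t$, and use the rule \eqref{rule}. By Markov's inequality, a condition \eqref{up} fails with probability at most $\beta'$. If a condition \eqref{low} fails, then the sample visits $A$ at most $n/(2l_t)$ times. So at least half of the $n/l_t$ consecutive blocks of length $l_t$ miss $A$. By stationarity and Markov's inequality, this has probability at most $\beta'$. Proposition \ref{levels} now gives b).

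Assume b). Fix $r\in(0,1]$ and $\beta\in(0,1)$, and take $\epsilon=r/2$, $X=[0,1]$ and $g(x)=x$. For $A\in\mathcal F$, let $M_A=\{1\}$ on $A$ and $M_A=X$ elsewhere. For $A=\emptyset$ we have $v^*=0$, so the rule must return $0$ on the input $(X,\dots,X)$. If $\PP(A)\ge r$, then $V(0)>\epsilon$ for $M_A$, so the sample misses $A$ with probability at most $\beta$. Thus $\delta_n(r)\le\beta$. Since $\delta_n(r)$ is nonincreasing in $n$, a) follows.
\end{proof}

\begin{remark}
The same problems show that no transformation improves on the order $1/n$. If $\PP$ is nonatomic on $\mathcal F$, take $\PP(A)=1/(2n)$. The sample misses $A$ with probability at least $1/2$. On that event, any rule that guarantees $g(\hat x_n)\le v^*$ has $V(\hat x_n)=1/(2n)$.
\end{remark}

\section{Examples}\label{examples}

The first example shows why the minimizer has to be replaced. The second shows why Corollary \ref{ergodic} has a fixed tolerance.

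\subsection{Skew Shift on the Torus}\label{skew}

Let $\mathbb T=\R/\mathbb Z$, identified with $[0,1)$, and let $T(u,s)=(u+\alpha,s+u)$ on $\mathbb T^2$ with $\alpha$ irrational. This map is uniquely ergodic \cite{Fur}, with Lebesgue measure as its invariant measure. The second coordinate of $T^k(u,s)$ is $s_k=s+ku+\binom k2\alpha$. For $i\ne j$, the map $(u,s)\mapsto(s_i,s_j)$ is an affine surjection of the torus with finite fibers. So the variables $s_k$ are uniform and pairwise independent.

\begin{proposition}
For every $\delta\in(0,1/4)$ there is an admissible problem in $\R^3$, with linear objective and with $M$ depending only on $s$, such that almost surely, for all large $n$, \eqref{En} has a unique minimizer $x_n$ and $V(x_n)\ge1-2\delta$.
\end{proposition}

\begin{proof}
Let $f(a,b)=(1-a)^2+(1-b)^2$, and take
\[
X=\{(a,b,y):0\le a,b\le\delta,\ f(a,b)\le y\le2\},\qquad g(a,b,y)=y.
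\]
Put $r_n=\min\{\delta,n^{-1/2}\}$. Let $\Sigma_n$ be the set of $(a,b,s)\in[0,r_n]^2\times\mathbb T$ such that $(a,-b,s)=(s_i,s_j,s_k)$ modulo $1$ for some initial point and some distinct $i,j,k\le n$. The set
\[
\Sigma:=(\{(0,0)\}\times\mathbb T)\cup\bigcup_n\Sigma_n
\]
is compact, and its fiber over any $(a,b)\ne(0,0)$ is finite. Define
\[
M(s):=\begin{cases}
\{(a,b,y)\in X:a\le s\},&0\le s\le\delta,\\
\conv\{(a,b,f(a,b)):(a,b,s)\in\Sigma\},&\delta<s<1-\delta,\\
\{(a,b,y)\in X:b\le1-s\},&1-\delta\le s<1.
\end{cases}
\]
The graph of $M$ is relatively closed over each of the three intervals, and every $M(s)$ contains $(0,0,2)$. So $M$ is admissible. By the strict convexity of $f$, a point $(a,b,f(a,b))$ satisfies a constraint of the middle type only if $(a,b,s)\in\Sigma$. Its violation probability is therefore at least $1-2\delta$ unless $(a,b)=(0,0)$.

Let $a_n=\min_{k\le n}s_k$ and $b_n=\min_{k\le n}(1-s_k)$, which are almost surely positive. By Chebyshev's inequality, each exceeds a given $r>0$ with probability at most $1/(nr)$. Take $n=2^l$ and $r=2^{-(l+1)/2}$, and apply the Borel--Cantelli lemma. By monotonicity, almost surely $a_n,b_n\le r_n$ for all large $n$. For these $n$, we have $(a_n,b_n,s_k)\in\Sigma_n$ whenever $k\le n$ and $\delta<s_k<1-\delta$. Hence $(a_n,b_n,f(a_n,b_n))$ is feasible for \eqref{En}. It is the unique minimizer, because $f$ is strictly decreasing in each variable on $[0,\delta]^2$.
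\end{proof}

For the same data, Corollary \ref{rate} applies with $\rho_k=0$ for all $k$.

\subsection{Slow Switching on the Moment Curve}

The next construction uses rare changes of regime, in the spirit of other impossibility results for ergodic processes such as \cite{Nob}. Here each observed constraint reveals infinitely many digits at once, and we handle this with a category argument.

\begin{theorem}\label{nozero}
Let $X=[0,1]^4$ and $g=0$. For every sequence of rules $\hat x_n$ there are a mixing, hence ergodic, measure preserving transformation and an admissible $M$ such that $V(\hat x_n)$ does not converge to zero in probability.
\end{theorem}

\begin{proof}
Suppose that $V(\hat x_n)\to0$ in probability in all such cases.

\emph{Step 1. The constraints.}
For $\theta\in\{0,1\}^\N$ let $t(\theta)=\sum_{j\ge1}\theta_j3^{-j}$, and let $\gamma(\theta)=(t,t^2,t^3,t^4)$ with $t=t(\theta)$. We identify subsets of $\N$ with binary sequences, and intervals below are intervals of integers. For $W\subseteq\N$ put
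\[
K(W,\theta):=\conv\{\gamma(\theta'):\theta'_j=\theta_j\text{ for all }j\notin W\}.
\]
This compact set contains $\gamma(\theta)$, increases with $W$, and depends continuously on $(W,\theta)$. We claim that
\begin{equation}\label{gap}
x\in K([a,\infty),\theta)\setminus\{\gamma(\theta)\}\quad\Longrightarrow\quad x\notin K(\N\setminus[a,b],\theta)\ \text{ for all large }b.
\end{equation}
Indeed, the sets on the right decrease to $K([1,a),\theta)$. The polynomial
\[
(t-t(\theta))^2\big((t-t(\theta))^2-(2\cdot3^{-a})^2\big)
\]
defines an affine function of $(t,t^2,t^3,t^4)$. Changing digits in $[1,a)$ moves $t(\theta)$ by a multiple of $3\cdot3^{-a}$, so this function is nonnegative on $K([1,a),\theta)$. Changing digits in $[a,\infty)$ moves $t(\theta)$ by at most $\frac32\,3^{-a}$, so it is negative on $K([a,\infty),\theta)\setminus\{\gamma(\theta)\}$. This proves \eqref{gap}.

\emph{Step 2. The processes.}
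Let $(J_k)$ be independent geometric variables with parameter $1/2$. The $i$th \emph{switch} consists of a finite interval $\Lambda_i=[a_i,b_i]$ and a stationary Markov chain $(S_k^i)_k$ on $\{0,1\}$ that changes state with probability $r_i\in(0,1/2]$ at each step. All these processes are independent. Given $W$, $\theta$ and finitely or countably many switches, the $k$th constraint is $K(W_k,\theta)$, where
\[
W_k:=W\setminus\Big([1,J_k]\cup\bigcup_{i:\,S_k^i=1}\Lambda_i\Big).
\]
The underlying shift is a product of mixing systems, so it is mixing, and the problem is admissible. From now on we draw the parameter $\theta$ uniformly and independently of everything else. The function $V$ is always computed with $\theta$ fixed. By dominated convergence, $V(\hat x_n)\to0$ in probability still holds.

\emph{Step 3. The choice of the switches.}
We construct the switches together with binary words $w_i$, each extending the previous one, starting from the empty word $w_0$. At stage $i$ let $a_i=|w_{i-1}|+1$. For the process with the set $W$ and the first $i-1$ switches, let
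\[
p_{n,b}(W):=\Pr\{\hat x_n\notin K(\N\setminus[a_i,b],\theta)\}.
\]
This is a Borel function of $W$.

Let $W$ be infinite. A point outside $K([a_i,\infty),\theta)$ has violation at least $\Pr\{J_1\ge a_i\}>0$. So $\hat x_n\in K([a_i,\infty),\theta)$ with probability tending to one. The first $n$ constraints do not depend on the infinitely many digits $\theta_j$ with $j\in W_1\cap\dots\cap W_n$, so $\hat x_n\ne\gamma(\theta)$ almost surely. By \eqref{gap}, $p_{n,b}(W)>3/4$ for some $n\ge i$ and $b\ge a_i$.

By Baire's theorem and the Baire property of Borel sets, there are $n_i\ge i$, $b_i\ge a_i$, a word $w_i'$ extending $w_{i-1}$ with $|w_i'|\ge b_i$, and a meager set $E_i$ such that
\begin{equation}\label{baire}
p_{n_i,b_i}(W)>3/4\quad\text{for all }W\notin E_i\text{ that begin with }w_i'.
\end{equation}
Cover $E_i$ by closed nowhere dense sets $E_{i,1}\subseteq E_{i,2}\subseteq\cdots$. A \emph{variant} of a word extending $w_i'$ is obtained by replacing its digits in some of the intervals $\Lambda_1,\dots,\Lambda_i$ by zeros. Treating the $2^i$ choices of intervals one after another, extend $w_i'$ to a word $w_i$ such that no sequence beginning with a variant of $w_i$ lies in $E_{1,i}\cup\dots\cup E_{i,i}$. Finally, set $r_i=2^{-i-2}/\max\{n_1,\dots,n_i\}$.

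\emph{Step 4. The contradiction.}
Let $W^*$ be the limit of the words $w_i$, and consider the process with the set $W^*$ and all the switches. Fix $i$, and compare this process with the one in which the switches $l\ge i$ are frozen in their states at time $1$. The two agree up to time $n_i$ with probability at least $1-n_i\sum_{l\ge i}r_l\ge3/4$.

Condition on the frozen states, and suppose that $S_1^i=0$, which has probability $1/2$. The frozen process is then the process of stage $i$ with the set
\[
W=W^*\setminus\bigcup_{l>i:\,S_1^l=1}\Lambda_l.
\]
This set begins with $w_i$. It also begins with a variant of $w_l$ for each $l\ge i$, so it avoids every $E_{i,l}$, and hence $E_i$. By \eqref{baire}, for the original process,
\[
\Pr\{\hat x_{n_i}\notin K(\N\setminus\Lambda_i,\theta)\}\ge\tfrac12\cdot\tfrac34-\tfrac14=\tfrac18.
\]
The constraint is contained in $K(\N\setminus\Lambda_i,\theta)$ whenever the $i$th switch is in state $1$. Thus $V(\hat x_{n_i})\ge1/2$ with probability at least $1/8$, for every $i$. Since $n_i\to\infty$, this is a contradiction.
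\end{proof}

\section{Conclusion and Perspectives}\label{concl}

For convex robust problems on a compact subset of $\R^d$, a nearly feasible decision with cost at most the robust optimum can be found from any sample that estimates the probabilities of a bounded number of fixed events. Ergodicity suffices for each fixed tolerance, and pairwise independence suffices for the optimal order in $n$. The minimizer of the sampled problem has neither property. Without information on the transformation, the tolerance cannot in general be sent to zero.

The main open question is the dependence on the dimension. We do not know whether some rule achieves $\PP\{V(\hat x_n)>\epsilon\}\le\operatorname{poly}(d)/(n\epsilon)$ for all pairwise independent samples, or whether such a rule could be computed efficiently. We also do not know whether Theorem \ref{nozero} holds in dimensions two and three.

\end{document}
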